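# Query Learning of Context-Free Grammars: Why Structure and Determinism Do Not Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular tree language can be learned from a minimally adequate teacher in time polynomial in the size of its minimal partial deterministic automaton. We show that this size cannot be replaced with the size of a smallest grammar, even for unambiguous grammars whose languages have small deterministic pushdown automata. For such targets of size $n$, a learner whose hypotheses are context-free grammars or nondeterministic tree automata needs hypotheses of size $n^{\Omega(\log n)}$ or $2^{n^{\Omega(1)}}$ queries. The first bound rises to $2^{n^{\Omega(1)}}$ if the targets may be ambiguous, and also if both targets and hypotheses are deterministic pushdown automata. The results hold for randomized learners and require no complexity-theoretic assumption.

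## 1. Introduction

The purpose of grammatical inference is to turn implicit knowledge about a language into a grammar or an automaton. In the model of Angluin [Ang1], this knowledge is held by a *minimally adequate teacher* (MAT). The learner may ask whether a string belongs to the target language. It may also propose a hypothesis, which the teacher either accepts or refutes by a counter-example. Angluin showed that deterministic finite automata can be learned in polynomial time in this way, and raised the corresponding question for context-free grammars.

One response has been to restrict the grammars. For instance, Ishizaka [Ish] learns simple deterministic languages, using context-free grammars as hypotheses. Another has been to give the learner structural information. Sakakibara [Sak] lets the queries refer to *skeletons*, i.e., derivation trees whose internal nodes are unlabelled. The task then becomes that of learning a regular tree language. Drewes and Högberg [DH] improved this method by avoiding dead states. The running time of their learner is polynomial in the size of the counter-examples and of the minimal *partial* deterministic tree automaton, which can be exponentially smaller than the total one.

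However, the passage from a grammar to a total deterministic automaton involves two exponential steps, determinization and completion, and only the second is removed in [DH]. The learner may still need exponential time for a small, unambiguous grammar. Since a main motivation for this line of work is the inference of syntax such as that of programming languages, one would like to know whether the first step can be removed as well. Can a grammar be learned in time polynomial in the size of the grammar, at least if it is unambiguous or deterministic?

The known evidence points in both directions. Under cryptographic assumptions, Angluin and Kharitonov [AK] showed that nondeterministic finite automata and context-free grammars are not efficiently learnable, whatever hypotheses are used. Their targets are ambiguous. In contrast, unambiguous string automata, and unambiguous tree automata of bounded rank, can be learned in polynomial time if the hypotheses are automata with weights in a field [BBB], [HO], [MW]. These hypotheses use cancellation, so they are not grammars. Learners with ordinary automata as hypotheses usually measure their running time against a canonical form that may be exponentially larger than the target. This applies to nondeterministic automata [BHKL] and to visibly pushdown automata [AM], [KMV]. For the latter, the problem can be circumvented by a teacher who gives access to the stack [MO].

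In this article we answer the question negatively. For each of the following tasks, we show that targets of size $n$ force a learner to ask $2^{n^{\Omega(1)}}$ queries or to propose a hypothesis of the stated size.

1. The targets are nondeterministic finite automata, and the hypotheses are arbitrary context-free grammars. Here the size is $2^{n^{\Omega(1)}}$ (Theorem 4.1).
2. Each target has both a small unambiguous finite automaton and a small deterministic pushdown automaton, and the hypotheses are again arbitrary context-free grammars. Here the size is $n^{\Omega(\log n)}$ (Theorem 4.5). This is our main result.
3. The targets are deterministic visibly pushdown automata, and the hypotheses are arbitrary deterministic pushdown automata. Here the size is $2^{n^{\Omega(1)}}$ (Theorem 5.3).

The first two results remain true if the queries refer to skeletons (Corollary 4.6). It follows that unambiguous finite automata, unambiguous tree automata, LR(0) grammars, deterministic visibly pushdown automata, and deterministic pushdown automata are not polynomially MAT-learnable with hypotheses of their own kind. To the best of our knowledge, this was not known for any of these classes. The first result settles Angluin's question, for grammars as hypotheses, without the cryptographic assumptions of [AK].

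We now describe the approach. The teacher answers according to a fixed *decoy*, a language that has no small hypothesis. This is safe for a long time if a randomly chosen small target agrees with the decoy on each single string with overwhelming probability. The principle is standard. It underlies approximate fingerprints [Ang2] and the characterization of query complexity by certificates [Heg], [HPRW], and has been applied to DNF formulas [HR]. Our contribution consists of the decoys and the lower bounds on their size.

In the main construction, a string records a competition with at most one winner, and the decoy consists of the strings without a winner. A winner must leave evidence in many places. A target looks for this evidence by means of hard-wired random samples, keeps a single candidate, and checks that candidate exactly. A grammar for the decoy cannot rely on sampling, because it must be correct on every string. We show that it has to watch a logarithmic number of players simultaneously somewhere in the string.

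Several ingredients have predecessors. Finding an unambiguous certificate by sampling, and then verifying it, is familiar from separations in query complexity [ABB]. Raskin [Ras] used tournaments to prove that unambiguous automata cannot be complemented with polynomial overhead. Göös, Kiefer, and Yuan [GKY] strengthened his bound to $n^{\log n/(\log\log n)^{O(1)}}$ over a binary alphabet by means of communication complexity. As a by-product, we obtain an elementary proof of the bound $n^{\Omega(\log n)}$, which holds even if the complement may be described by a context-free grammar. Finally, cutting a derivation tree at one balanced node is a standard way to bound the size of grammars from below (see, e.g., [Fil]). We need many cuts that can be used independently of each other.

The next section fixes the model and proves the decoy principle. Section 3 contains an exchange lemma for context-free grammars, which Section 4 applies to nondeterministic and unambiguous targets. Section 5 deals with deterministic hypotheses, and Section 6 discusses what remains open.

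## 2. Grammars, Automata, and Teachers

We write $[n]$ for $\{1,\dots,n\}$ and $\oplus$ for bitwise addition modulo 2. A language $U$ is identified with its membership predicate. The language of a grammar or automaton $H$ is denoted by $L(H)$. The *size* of $H$ is the number of its states or nonterminals plus the total number of symbols in its rules.

A context-free grammar of size $h$ can be turned into one in Chomsky normal form that has $O(h)$ nonterminals and generates the same nonempty strings. Finite automata, regular expressions, and pushdown automata can be turned into context-free grammars with polynomial overhead. Our lower bounds for context-free hypotheses therefore apply to these devices as well.

A nondeterministic finite automaton on strings or trees is *unambiguous* if every input has at most one accepting run. We allow several initial states. In particular, a union of deterministic automata with pairwise disjoint languages is unambiguous. We abbreviate *deterministic pushdown automaton* as dpda. A dpda is *visibly pushdown* if every move reads a letter, and this letter determines whether the move pushes a symbol, pops one, or leaves the stack alone.

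A teacher for a target language $U$ answers two kinds of queries.

*Membership query.* The learner submits a string or tree $w$ and receives $U(w)$.

*Equivalence query.* The learner submits a hypothesis $H$. If $L(H)=U$, the learner has succeeded. Otherwise it receives a counter-example, i.e., an object on which $L(H)$ and $U$ differ.

As usual, a learner is *polynomial* if, at every stage, the time it has used is polynomial in the size of the target and of the largest counter-example received so far. Our lower bounds allow the learner to be randomized, to know the size of the target, and to use unlimited computation between queries.

**Definition 2.1 (Hardness).** Fix a type of targets and a type of hypotheses. Targets of size $n$ are *$(h,Q)$-hard* if, for every learner, there are a target of size at most $n$ and a teacher for it such that the following holds with probability at least $1-1/Q$. As long as the learner has asked at most $Q$ queries and has proposed only hypotheses of size at most $h$, every equivalence query is answered by a counter-example of size at most $n$.

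Thus, a learner that succeeds will almost always have spent time at least $\min(h,Q)$ while seeing only small counter-examples. If both $h$ and $Q$ are superpolynomial in $n$, there is no polynomial learner.

**Definition 2.2 (Imitation).** Let $D$ be a finite set of strings or trees, let $V\subseteq D$, and let $(U_\pi)$ be a finite family of subsets of $D$. The family *imitates $V$ with error $\eta$* if, for uniformly random $\pi$,
$$\Pr[U_\pi(w)\neq V(w)]\le\eta\qquad\text{for every }w\in D.$$
A hypothesis $H$ *matches* $V$ if $L(H)\cap D=V$.

For example, the singleton subsets of $\{0,1\}^\ell$ imitate the empty language with error $2^{-\ell}$. The empty language is a useless decoy, of course, because a small hypothesis matches it.

**Lemma 2.3.** *Suppose that $(U_\pi)$ imitates $V\subseteq D$ with error $\eta\le 1/Q^2$, and that no hypothesis of size at most $h$ matches $V$. If all elements of $D$ have size at most $n$ and every $U_\pi$ is a target of size at most $n$, then targets of size $n$ are $(h,Q)$-hard.*

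*Proof.* For every hypothesis $H$ of size at most $h$, fix an element $w_H\in D$ on which $L(H)$ and $V$ differ. The teacher for $U_\pi$ returns $w_H$ whenever this is a correct counter-example. In all other cases it gives an arbitrary correct answer.

Fix the random choices of the learner. Consider the run in which membership queries are answered according to $V$ and every hypothesis $H$ is answered by $w_H$. Stop this run when one of the limits $Q$ and $h$ is about to be exceeded. The run does not depend on $\pi$, and at most $Q$ objects occur in it as membership queries or counter-examples. With probability at least $1-Q\eta\geq1-1/Q$, the language $U_\pi$ agrees with $V$ on all of them. In that case the teacher for $U_\pi$ produces the same run.

Averaging over the random choices of the learner, we find a single $\pi$ for which this happens with probability at least $1-1/Q$. □

When we deal with strings, $D$ will always consist of all strings of one length $\ell$.

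## 3. An Exchange Lemma for Context-Free Grammars

We need strings containing many pieces of information, each of which is easy to extract, but only few of which can be extracted together. Fix $m,C\ge1$ and let $\ell=3mC$. A *column* is a string $u\in\{0,1\}^{3m}$. Its *syndrome* $\sigma(u)\in\{0,1\}^m$ is given by
$$\sigma(u)_i=u_i\oplus u_{m+i}\oplus u_{2m+i}\qquad(i\in[m]).$$
We regard a string $w\in\{0,1\}^\ell$ as a sequence $w_1\cdots w_C$ of columns. A column is *quiet* if its syndrome is zero, and $w$ is quiet if all its columns are.

An automaton that knows its position in the input can compute any $b$ prescribed bits of a syndrome with $b$ bits of additional memory, reading in either direction. The next lemma says that a small grammar which generates all quiet strings cannot keep track of entire syndromes.

**Lemma 3.1.** *Let $G$ be a grammar in Chomsky normal form with $s$ nonterminals that generates all quiet strings of length $\ell$. Then there are a set $J\subseteq[C]$ with $|J|\ge C/122$ and sets $X_j\subseteq\{0,1\}^m$, for $j\in J$, with the following properties.*

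1. *$|X_j|\ge(s\ell)^{-200}\,2^m$ for all $j\in J$.*
2. *For every choice of $x_j,x'_j\in X_j$ ($j\in J$), the grammar generates a string of length $\ell$ whose $j$th column has syndrome $x_j\oplus x'_j$ if $j\in J$, and is quiet otherwise.*

*Proof.* Let $\delta=(s\ell)^{-200}$. A *pattern* consists of a nonterminal $A$, an interval $I\subseteq[\ell]$, and at most two disjoint subintervals of $I$, each labelled with a nonterminal. These subintervals are its *holes*, and the remaining positions of $I$ form its *support*. A string $w\in\{0,1\}^\ell$ *fits* the pattern if $A$ derives the sentential form obtained from the restriction of $w$ to $I$ by replacing each hole with its label. This depends only on the letters in the support. There are at most $(s\ell^2)^3$ patterns.

We first choose a suitable quiet string. Write $w[j\leftarrow u]$ for $w$ with its $j$th column replaced by $u$. For a nonempty set $\Theta$ of at most 30 patterns, let
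$$R(w,j,\Theta)=\{u\mid w[j\leftarrow u]\text{ fits all patterns in }\Theta\}.$$
Call this set *thin* if it contains less than a fraction $\delta$ of all quiet columns. The set does not depend on $w_j$. Hence, for a uniformly random quiet string $w$ and fixed $j$ and $\Theta$, the probability that it is thin and contains $w_j$ is at most $\delta$. The number of pairs $(j,\Theta)$ is at most $\ell(s\ell^2)^{90}<1/\delta$. We can therefore fix a quiet string $w$ such that no thin set $R(w,j,\Theta)$ contains $w_j$.

Next, we cut a derivation tree of $w$ into patterns. We omit the terminal nodes, so that the tree is binary and its leaves correspond to the positions of $w$. For every column $j$, there is a node $v_j$ that covers more than $m$ and at most $2m$ positions of this column. To find it, start at the root and keep moving to a child covering at least as many positions of the column as its sibling, until the number is at most $2m$.

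Mark the root, the nodes $v_j$, and the leaf at the first position of every column. Then mark all lowest common ancestors of marked nodes. This gives at most $4C+1\le5C$ marked nodes. Because the marked set is closed under lowest common ancestors, each marked node has at most two nearest marked proper descendants. It thus determines a pattern, with these descendants as holes. The supports of these patterns are pairwise disjoint and cover $[\ell]$. The string $w$ fits all of the patterns, and every string that fits all of them is generated by $G$.

Say that a pattern *meets* a column if its support does. Each of our patterns meets at most three columns. Indeed, its support is either the first position of a column, or a union of at most three intervals none of which contains such a position. Altogether there are at most $15C$ meetings, so at least $C/2$ columns meet at most 30 patterns. Each of these columns shares a pattern with at most 60 others. Choosing greedily among them, we obtain a set $J$ of at least $C/122$ columns, no two of which meet the same pattern.

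For $j\in J$, let $\Theta_j$ be the set of patterns that meet column $j$, and let $R_j=R(w,j,\Theta_j)$. This set contains $w_j$, so it is not thin. If we simultaneously replace each column $j\in J$ of $w$ by an element of $R_j$, the resulting string still fits all patterns, since no pattern meets two columns of $J$. Hence it is generated by $G$.

It remains to find columns with the required syndromes in $R_j$. Call a position of column $j$ *inner* if it is covered by $v_j$. The inner positions are consecutive, so they include one or two of the positions $i$, $m+i$, $2m+i$ for each $i\in[m]$. For a column $u$, let $x(u)_i$ be the sum modulo 2 of the inner ones among these three bits. If $u$ is a uniformly random quiet column, then $x(u)$ is uniformly distributed in $\{0,1\}^m$. Consequently, the set
$$X_j=\{x(u)\mid u\in R_j\text{ is quiet}\}$$
has at least $\delta2^m$ elements.

Given quiet columns $u,u'\in R_j$, let $u''$ agree with $u$ on the inner positions and with $u'$ elsewhere. Since $v_j$ is marked, every support lies entirely inside or entirely outside the interval covered by $v_j$. On each support, $w[j\leftarrow u'']$ therefore agrees with $w[j\leftarrow u]$ or with $w[j\leftarrow u']$. This shows that $u''\in R_j$. Finally, $\sigma(u'')=x(u)\oplus x(u')$ because $u'$ is quiet. □

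## 4. Learning Nondeterministic and Unambiguous Automata

We begin with ambiguous targets, for which a simple decoy suffices.

**Theorem 4.1.** *There is a constant $\varepsilon>0$ such that, for all large $n$, nondeterministic finite automata of size $n$ over $\{0,1\}$ are $(2^{n^\varepsilon},2^{n^\varepsilon})$-hard for learners whose hypotheses are context-free grammars.*

*Proof.* Given $m$, let $T=m^2$ and $C=122mT$. The *count* of $i\in[m]$ in a string $w$ is the number of columns $j$ with $\sigma(w_j)_i=1$. A count is *low* if it lies between $1$ and $T-1$. The decoy $V_1\subseteq\{0,1\}^\ell$ consists of the strings that are quiet or have a low count.

For $\pi\colon[C]\to[m]$, let $U_\pi$ consist of the strings $w\in\{0,1\}^\ell$ that have a low count or satisfy $\sigma(w_j)_{\pi(j)}=0$ for all $j$. This language is a union of $m+1$ languages with deterministic automata of size $m^{O(1)}$, and it contains $V_1$. A string of length $\ell$ outside $V_1$ has no low count, but some count of at least $T$. It thus belongs to $U_\pi$ with probability at most $(1-1/m)^T\le e^{-m}$. Hence $(U_\pi)$ imitates $V_1$ with error $e^{-m}$.

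Suppose that a grammar in Chomsky normal form with $s$ nonterminals matches $V_1$, where $(s\ell)^{200}<2^m$. Lemma 3.1 yields at least $mT$ columns $j$, each with a nonzero difference $d_j=x_j\oplus x'_j$ of elements of $X_j$. As long as some coordinate equals 1 in at least one but fewer than $T$ of the remaining vectors $d_j$, discard these vectors. Each coordinate is treated at most once, so fewer than $mT$ vectors are discarded and some remain.

Choosing $x_j=x'_j$ for the discarded columns, we see that the grammar generates a string whose nonzero syndromes are exactly the remaining vectors. This string is not quiet and has no low count, a contradiction.

Every grammar matching $V_1$ therefore has size $2^{\Omega(m)}$. Now choose $m=\lfloor n^\alpha\rfloor$ for a sufficiently small constant $\alpha>0$ and apply Lemma 2.3. □

These targets are ambiguous because several counts may be low. To remove the ambiguity, we need a way to select one candidate among those found by sampling. The candidate that matters must not depend on which of the others happen to be found. A tournament provides such a selection.

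Let $k$ be large and $N=4^k$. We call the elements of $[N]$ *players*. A tournament specifies, for any two distinct players, which one *beats* the other. Fix a tournament in which

- every player beats some player, and
- for every set of $k$ players, there is a player beaten by all of them.

Such tournaments exist by the argument of Erdős [Erd]. A random tournament violates one of the two conditions with probability at most $N2^{1-N}+N^k(1-2^{-k})^{N-k}$, which tends to zero.

Let $m=2kN$. We divide each vector $x\in\{0,1\}^m$ into $N$ *fields* $x[1],\dots,x[N]$ of $2k$ bits each. Thus a field has $N$ possible values.

**Lemma 4.2.** *Let $X\subseteq\{0,1\}^m$ with $|X|\geq2^{m-k^2}$. For every player $c$, let $p(c)$ be a player beaten by $c$. Then there are a player $c$ and vectors $x,x'\in X$ such that $x[c]=x'[c]$ and $x[p(c)]\neq x'[p(c)]$.*

*Proof.* Suppose not. Then, on $X$, field $c$ determines field $p(c)$ for every $c$. Let $P$ be the image of $p$. Every player beats an element of $P$, so $|P|>k$ by the choice of the tournament.

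The cycles of the function $p$ are pairwise disjoint, lie in $P$, and have length at least two. Remove one player from each cycle, and let $P'$ be the rest of $P$. Then $|P'|>k/2$. Every $a\in P'$ is reached by iterating $p$ from a player outside $P'$. If $a$ lies on a cycle, start at the removed player. Otherwise, follow preimages backwards from $a$. No player is repeated, so this ends outside $P$.

Consequently, an element of $X$ is determined by its fields outside $P'$. This gives $|X|\le2^{m-2k|P'|}<2^{m-k^2}$, a contradiction. □

We can now describe the decoy. Set
$$T=N^2,\qquad B=244N^2,\qquad M=244NT,\qquad C=BM,$$
and divide the $C$ columns of a string into $M$ *blocks* of $B$ consecutive columns. Note that $\ell=3mC=N^{O(1)}$.

- A column $u$ *accuses* player $c$ if $\sigma(u)[c]\neq0$.
- Let $a_1<\dots<a_r$ be the players beaten by $c$. Then $c$ *scores* in a block if the block contains columns $j_1<\dots<j_r$ such that column $j_i$ accuses $a_i$ for every $i\in[r]$.
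- Player $c$ *wins* if it scores in at least $T$ blocks and no column of the string accuses it.

The decoy $V_2\subseteq\{0,1\}^\ell$ consists of the strings in which nobody wins. It contains all quiet strings, because every player beats somebody. We shall use the following observation:

$$\text{if } c \text{ wins and } c'\neq c \text{ scores in some block, then } c \text{ beats } c'. \tag{1}$$

Indeed, if $c'$ beat $c$, a column of that block would accuse $c$. In particular, there is at most one winner.

The targets are indexed by functions $\pi\colon[M]\to[N]$. Given a string of length $\ell$, go through its blocks from left to right while maintaining a *champion*. Initially there is none. Player $\pi(j)$ becomes the champion after block $j$ if it scores in that block and, in case there is a current champion, beats it. The language $U_\pi$ consists of the strings of length $\ell$ for which there is no final champion, or the final champion does not win.

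**Lemma 4.3.** *The family $(U_\pi)$ imitates $V_2$ with error $e^{-N}$. Every $U_\pi$ is recognized by an unambiguous finite automaton and by a dpda, both of size $N^{O(1)}$.*

*Proof.* Clearly $V_2\subseteq U_\pi$. Consider a string with a winner $c$. With probability at least $1-(1-1/N)^T\ge1-e^{-N}$, we have $\pi(j)=c$ for some block $j$ in which $c$ scores. Every champion has scored somewhere. By (1), $c$ is therefore the champion after block $j$ and is never replaced. Hence the string is not in $U_\pi$.

A deterministic automaton can test whether a given player scores in a block by greedy matching. It stores its position, the next player for which an accusation is needed, and the partial sum of that player's field in the current column. This takes $N^{O(1)}$ states. It follows that the final champion is computed by a deterministic automaton of size $N^{O(1)}$, in which $\pi$ is hard-wired. Likewise, whether a given player $c$ wins is decided by such an automaton, which in addition sums up field $c$ and counts to $T$. The latter test works equally well from right to left.

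For each $c$, take the product automaton checking that $c$ is the final champion and does not win. Take one more automaton checking that there is no final champion. The languages of these $N+1$ deterministic automata are pairwise disjoint, and their union is $U_\pi$. This gives the unambiguous automaton.

The dpda pushes the input while computing the champion. After $\ell$ letters it accepts if there is no champion. Otherwise it pops the string, tests from right to left whether the champion wins, and accepts if not. □

**Lemma 4.4.** *Every context-free grammar that matches $V_2$ has size $2^{\Omega(k^2)}$.*

*Proof.* Since $\ell=2^{O(k)}$, it suffices to exclude a matching grammar in Chomsky normal form with $s$ nonterminals, where $(s\ell)^{200}\le2^{k^2}$. Suppose there is one, and apply Lemma 3.1. We obtain $|J|\ge2N^2M$ and $|X_j|\geq2^{m-k^2}$ for all $j\in J$.

Call a block *good* if it contains at least $N^2$ columns of $J$. The other blocks contain at most $N^2M$ such columns in total. Hence there are at least $N^2M/B=NT$ good blocks.

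Consider a good block. Give every player the increasing list of the players it beats, and process the columns $j\in J$ of the block from left to right. As long as all lists are nonempty, let $p(c)$ be the first entry in the list of $c$, and apply Lemma 4.2 to $X_j$. This yields a player $c$ and vectors $x_j,x'_j\in X_j$ such that a column with syndrome $x_j\oplus x'_j$ accuses $p(c)$ but not $c$. Assign column $j$ to $c$ and delete $p(c)$ from the list of $c$.

The lists have fewer than $N^2$ entries in total, so one of them becomes empty. We say that the corresponding player *owns* the block. If the columns assigned to the owner receive the chosen syndromes and all other columns of the block are quiet, then the owner scores in the block without being accused in it.

Some player $c$ owns at least $T$ of the good blocks. Keep the pairs $x_j,x'_j$ of the columns assigned to $c$ in these blocks, and choose $x_j=x'_j$ for all other $j\in J$. By Lemma 3.1, the grammar generates a string of length $\ell$ in which $c$ wins. This contradicts the assumption that it matches $V_2$. □

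**Theorem 4.5.** *Consider as targets of size $n$ the languages over $\{0,1\}$ that have both an unambiguous finite automaton and a dpda of size at most $n$. There is a constant $\varepsilon>0$ such that, for all large $n$, these targets are $(n^{\varepsilon\log n},2^{n^\varepsilon})$-hard for learners whose hypotheses are context-free grammars.*

*Proof.* Let $N=4^k$ be the largest power of four not exceeding $n^\alpha$. Here $\alpha>0$ is a constant so small that $\ell$ and the sizes in Lemma 4.3 are at most $n$. Then $N=n^{\Omega(1)}$ and $2^{\Omega(k^2)}=n^{\Omega(\log n)}$. The statement follows from Lemmas 2.3, 4.3, and 4.4. □

We now return to structural information. For a string $w=a_1\cdots a_\ell$, consider the skeleton
$$t(w)=f[a_1,f[a_2,\dots f[a_\ell,\#]\dots]],$$
where $f$ is binary and $\#$ is an end marker. A finite automaton for $U$ gives a right-linear grammar of linear size for $U\#$ whose skeletons are the trees $t(w)$ with $w\in U$. If the automaton is unambiguous and has no useless states, this grammar is LR(0). A parser shifts the entire input, after which unambiguity leaves exactly one reduction in each step.

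**Corollary 4.6.** *Let the queries refer to trees, and let the hypotheses be arbitrary nondeterministic finite tree automata. There is a constant $\varepsilon>0$ such that, for all large $n$,*

1. *nondeterministic tree automata of size $n$ are $(2^{n^\varepsilon},2^{n^\varepsilon})$-hard, and*
2. *unambiguous tree automata of size $n$ are $(n^{\varepsilon\log n},2^{n^\varepsilon})$-hard, and so are the skeleton languages of LR(0) grammars of size $n$.*

*Both statements hold over the fixed ranked alphabet $\{f^{(2)},0^{(0)},1^{(0)},\#^{(0)}\}$.*

*Proof.* Apply $t$ to the domains, decoys, and targets of Theorems 4.1 and 4.5. This preserves imitation.

A finite automaton for $U$ yields a tree automaton of linear size for $t(U)$ as follows. For each letter $a$, add a state $q_a$ and the rule $a\to q_a$. Use the rule $\#\to q$ for each final state $q$, and the rule $f[q_a,q']\to q$ for each transition $(q,a,q')$. Let the initial states be accepting. Accepting runs correspond bijectively, so unambiguity is preserved.

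Conversely, a tree automaton of size $h$ yields a finite automaton of size $O(h)$ for the strings $w$ such that $t(w)$ is accepted. It guesses the states along the rightmost path from the root. A tree automaton matching $t(V_1)$ or $t(V_2)$ thus gives a grammar of linear size matching $V_1$ or $V_2$, respectively. Now Lemma 2.3 applies as before. □

The complement of $V_2$ is the disjoint union of the $N$ languages "player $c$ wins" and the set of strings whose length is not $\ell$. Each of these has a deterministic automaton of size $N^{O(1)}$. Hence Lemma 4.4 also gives the by-product mentioned in the Introduction.

**Corollary 4.7.** *For all large $n$, there is an unambiguous finite automaton of size at most $n$ over $\{0,1\}$ such that every context-free grammar for the complement of its language has size $n^{\Omega(\log n)}$.*

## 5. Learning Deterministic Pushdown Automata

Theorem 4.5 already excludes a polynomial learner for dpda's. If the hypotheses must be deterministic too, a different decoy gives a much stronger bound. The idea is that a value has to be known before the stack is taken down. Sampling finds this value in time, whereas an exact deterministic computation does not.

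Let $N$ be a large power of two and $M=N^3$. A *table* is a function $g\colon[N^2]\to[N]$, written as the list of its values, and an *index* is an element of $[N^2]$. We write values and indices with $\log N$ and $2\log N$ bits, respectively. Consider the strings
$$w=g_1z_1i_1\;g_2z_2i_2\;\cdots\;g_Mz_Mi_M\;y,$$
where the $g_j$ are tables, the $i_j$ are indices, the $z_j\in\{0,1\}^{3N}$ are called *separators*, and $y\in\{0,1\}^N$. We call $g_j(i_j)$ the $j$th *value* of $w$.

For a bit string $u$, let $\bar u$ be its reversal written over a second alphabet $\{\bar0,\bar1\}$. Put $\ell=2|w|$. The decoy $V_3$ consists of the strings $w\bar w$ such that all $M$ values of $w$ are equal to one $c\in[N]$, and $y_c=1$. For $\pi\colon[M]\to[N^2]$, let $U_\pi$ consist of those strings in $V_3$ that satisfy $i_j=\pi(j)$ for at least one $j$.

**Lemma 5.1.** *The family $(U_\pi)$ imitates $V_3$ with error $e^{-N}$. Every $U_\pi$ is recognized by a deterministic visibly pushdown automaton of size $N^{O(1)}$.*

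*Proof.* We have $U_\pi\subseteq V_3$, and a string in $V_3$ is missed with probability $(1-N^{-2})^M\le e^{-N}$.

The automaton counts positions, pushes the unbarred letters, and compares each barred letter with the symbol it pops. While reading $g_j$, it remembers $g_j(\pi(j))$. If it then finds that $i_j=\pi(j)$, it stores this value as its candidate $c$. It rejects if there is no candidate at the end of $w$.

While reading $\bar w$, the automaton checks that $y_c=1$ and that all values are equal to $c$. This needs only polynomially many states, because each index now precedes its table. □

**Lemma 5.2.** *Every dpda that matches $V_3$ has size $2^{\Omega(N)}$.*

*Proof.* Let the dpda have size $h$. By adding a position counter and applying standard transformations, we obtain a dpda that accepts exactly $V_3$ by empty stack. It starts with one stack symbol, and each move reads at most one letter and replaces the top symbol by at most two symbols. It has at most $s=(h\ell)^{O(1)}$ states and at most $s$ stack symbols. It suffices to derive a contradiction from
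$$s^3(\ell+1)^3<2^N.$$

A *phase* of a computation starts at any moment with a nonempty stack, and ends when the stack height first drops below its value at that moment. Its *type* consists of the state and top symbol at the start, the state at the end, and the input positions at the start and the end. In accepting computations, a phase can be replaced by any phase of the same type, together with the letters it reads. The result is again an accepting computation.

The *mirror* of input position $i$ is $\ell+1-i$. The *unmatched part* of a phase consists of the letters it reads whose mirrors it does not read. This is a substring of one half of the input. In accepting computations it is determined by the type, because the letters of a string in $V_3$ are determined by their mirrors, and an exchange of phases leaves these mirrors unchanged.

The unmatched parts therefore have at most $s^3(\ell+1)^3$ substrings of length $N$ altogether. Choose $z\in\{0,1\}^N$ such that neither $z$ nor $\bar z$ is among them. Then the following holds.

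(∗) If a phase of an accepting computation reads an entire occurrence of $z$ or $\bar z$, it also reads at least one letter of the mirror of that occurrence.

Call a prefix of a string in $V_3$ a *stem* if it ends with a complete separator, and this separator is $zzz$. In the computation on a stem, consider the period that begins immediately after the first of these three copies of $z$ has been read, and ends immediately after the third has been read. The *anchor* is the first moment of minimum stack height in this period. The *signature* of the stem consists of the input position, state, and top symbol at the anchor. By determinism it depends only on the stem. There are at most $\ell s^2$ signatures.

*Claim.* In every accepting computation on a string that begins with a given stem, the phase starting at the anchor ends within the mirror of the last separator of the stem.

To prove this, let $d$ be the stack height at the anchor, and suppose first that the second copy of $z$ has been read completely by then. All earlier heights in the period exceed $d$. Take the last moment before the period at which the height is at most $d$. The phase starting one move later has initial height $d+1$ and ends at the anchor. It reads the second copy of $z$ but no barred letter, contrary to (∗).

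Hence the phase starting at the anchor reads the entire third copy of $z$, and no letter of the first. By (∗), it reaches the mirror of the third copy but does not read the entire mirror of the first. This proves the claim.

We next show by induction on $j\in[M]$ that there are stems $u_1,\dots,u_N$ with $j$ tables each, and an index $i$, such that

- the stems have the same signature, and
- all $j$ values in $u_c\,i$ are equal to $c$, for every $c\in[N]$.

For $j=1$, let all $v_c$ be empty. For $j>1$, let $v_c=u_c\,i$ be given by the induction hypothesis. If the value $c$ occurs in a table $g$, then $v_c\,g\,zzz$ is a stem. Its signature depends only on $g$. This is trivial for $j=1$. For $j>1$, the computations from the anchors of the $u_c$ start with the same state and top symbol and read the same letters. By the claim, they do not inspect the rest of the stack.

Thus the tables are divided into at most $\ell s^2<e^N$ classes according to signature. Since $(N/(N-1))^{N^2}\ge e^N$, some class contains more than $(N-1)^{N^2}$ tables. There must then be an index $i'$ at which the tables of this class take all $N$ values. For each $c$, choose a table $g^{(c)}$ in the class with $g^{(c)}(i')=c$. The stems $v_c\,g^{(c)}\,zzz$ and the index $i'$ complete the induction.

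Finally, take the stems $u_c$ and the index $i$ obtained for $j=M$. For nonzero $y\in\{0,1\}^N$, consider the strings
$$w_{c,y}=u_c\,i\,y\,\bar y\,\bar i\,\bar u_c .$$
Such a string is accepted if and only if $y_c=1$. Applying the claim to some $c$ with $y_c=1$, we see that the phase starting at the anchor ends within the mirror of the last separator. The letters read from the anchor up to that point do not depend on $c$. By determinism, the same phase therefore occurs for every $c$.

There are at most $s\ell<2^N-1$ possibilities for the state and input position at the end of this phase. Hence they coincide for two distinct nonzero strings $y$ and $y'$. Choose $c$ with $y_c\ne y'_c$. On $w_{c,y}$ and $w_{c,y'}$ the automaton reaches the same state and stack, with the same remaining input. This is impossible, as exactly one of the two strings is accepted. □

**Theorem 5.3.** *There is a constant $\varepsilon>0$ such that, for all large $n$, deterministic visibly pushdown automata of size $n$ over a four-letter alphabet are $(2^{n^\varepsilon},2^{n^\varepsilon})$-hard for learners whose hypotheses are arbitrary dpda's.*

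*Proof.* Let $N$ be the largest power of two not exceeding $n^\alpha$, for a sufficiently small constant $\alpha>0$, and combine Lemmas 2.3, 5.1, and 5.2. □

## 6. Conclusion

We have shown that grammars cannot be learned from a minimally adequate teacher in time polynomial in their size, if the hypotheses are to be grammars as well. This remains true for unambiguous and deterministic targets whose skeletons are known in advance. Thus, while the cost of completing a tree automaton can be avoided entirely [DH], the cost of determinizing it cannot.

The restriction on the hypotheses is essential for Theorem 4.5. The characteristic function of the decoy $V_2$ is obtained by subtracting $N$ characteristic functions of small deterministic automata from that of $\{0,1\}^\ell$. A learner with weighted hypotheses can therefore express the decoy, and by [BBB] it can learn all the targets in polynomial time. Our results say that turning this knowledge into a small grammar is the obstacle. They do not decide whether all dpda's can be learned with some more liberal kind of hypotheses.

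The main quantitative question left open concerns unambiguous targets. Our bound on the size of the hypotheses is quasi-polynomial, whereas determinization gives only an exponential upper bound. The exponent $\log n$ cannot be improved by a better tournament, because every tournament without a player who loses all games contains $O(\log N)$ players such that everybody beats one of them. It would be interesting to know whether unambiguous automata can be learned with polynomially many queries and nondeterministic hypotheses of size $n^{O(\log n)}$.

Finally, our teachers select their counter-examples so as to reveal nothing about the target. The study of teachers who select helpful counter-examples was suggested in [DH] as a way to save equivalence queries. In view of the present results, it is also worth asking whether such teachers make unambiguous grammars learnable in polynomial time.

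## References

[ABB] Andris Ambainis, Kaspars Balodis, Aleksandrs Belovs, Troy Lee, Miklos Santha, and Juris Smotrovs. Separations in query complexity based on pointer functions. *Journal of the ACM*, 64(5), 2017.

[AK] Dana Angluin and Michael Kharitonov. When won't membership queries help? *Journal of Computer and System Sciences*, 50:336–355, 1995.

[AM] Rajeev Alur and P. Madhusudan. Visibly pushdown languages. In *Proc. STOC*, pages 202–211, 2004.

[Ang1] Dana Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[Ang2] Dana Angluin. Negative results for equivalence queries. *Machine Learning*, 5:121–150, 1990.

[BBB] Amos Beimel, Francesco Bergadano, Nader H. Bshouty, Eyal Kushilevitz, and Stefano Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47:506–530, 2000.

[BHKL] Benedikt Bollig, Peter Habermehl, Carsten Kern, and Martin Leucker. Angluin-style learning of NFA. In *Proc. IJCAI*, 2009.

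[DH] Frank Drewes and Johanna Högberg. Query learning of regular tree languages: how to avoid dead states. *Theory of Computing Systems*, 40:163–185, 2007.

[Erd] Paul Erdős. On a problem in graph theory. *The Mathematical Gazette*, 47:220–223, 1963.

[Fil] Yuval Filmus. Lower bounds for context-free grammars. *Information Processing Letters*, 111:895–898, 2011.

[GKY] Mika Göös, Stefan Kiefer, and Weiqiang Yuan. Lower bounds for unambiguous automata via communication complexity. In *Proc. ICALP*, 2022.

[Heg] Tibor Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *Proc. COLT*, 1995.

[HO] Amaury Habrard and Jose Oncina. Learning multiplicity tree automata. In *Proc. ICGI*, 2006.

[HPRW] Lisa Hellerstein, Krishnan Pillaipakkamnatt, Vijay Raghavan, and Dawn Wilkins. How many queries are needed to learn? *Journal of the ACM*, 43:840–862, 1996.

[HR] Lisa Hellerstein and Vijay Raghavan. Exact learning of DNF formulas using DNF hypotheses. *Journal of Computer and System Sciences*, 70:435–470, 2005.

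[Ish] Hiroki Ishizaka. Polynomial time learnability of simple deterministic languages. *Machine Learning*, 5:151–164, 1990.

[KMV] Viraj Kumar, P. Madhusudan, and Mahesh Viswanathan. Minimization, learning, and conformance testing of Boolean programs. In *Proc. CONCUR*, 2006.

[MO] Jakub Michaliszyn and Jan Otop. Learning deterministic visibly pushdown automata under accessible stack. In *Proc. MFCS*, 2022.

[MW] Ines Marušić and James Worrell. Complexity of equivalence and learning for multiplicity tree automata. *Journal of Machine Learning Research*, 16:2465–2500, 2015.

[Ras] Mikhail Raskin. A superpolynomial lower bound for the size of non-deterministic complement of an unambiguous automaton. In *Proc. ICALP*, 2018.

[Sak] Yasubumi Sakakibara. Learning context-free grammars from structural data in polynomial time. *Theoretical Computer Science*, 76:223–242, 1990.
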